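\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The exact range of the gap between the peaks of\\ adjacency and distance polynomials of trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collins conjectured that the coefficient sequences of the adjacency and distance polynomials of a tree peak at the same relative position. Wagner refuted this with trees whose peaks are at least $0.3$ apart. We prove that the limiting values of the signed gap between the peaks form exactly the interval $[\frac{5}{4\sqrt{33}}-\frac14,\frac12]$, and that the largest gap on $n$ vertices is $\frac12-\frac1{\sqrt n}+O(\frac1n)$. We also show that almost every labelled tree is a counterexample to the conjecture.
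\end{abstract}

\section{Introduction}

The coefficients of the distance polynomial of a tree have been studied since the 1970s. Graham and Lov\'asz~\cite{GL} expressed them through subforest counts, and conjectured that after a normalization they are unimodal with a peak in the middle. Unimodality was proved by Aalipour et al.~\cite{Aal}. The predicted position was shown to be wrong by Collins~\cite{Col}, who proposed that the peak instead follows the peak of the adjacency polynomial.

Guided by a neural network, Wagner~\cite{Wag} disproved this second conjecture too. He gave arbitrarily large trees for which the relative positions of the two peaks differ by at least $0.3$. Roucairol and Cazenave~\cite{RC} later found a small counterexample by Monte Carlo search. We know of no earlier improvement of the constant $0.3$.

Our aim is to find out exactly how badly the conjecture can fail. The gap between the peaks has a sign, and the two directions behave very differently: the possible limits of the gap are precisely the numbers in
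$$\left[\frac{5}{4\sqrt{33}}-\frac14,\ \frac12\right]=[-0.0324\ldots,\ 0.5].$$
The upper endpoint is the optimal constant in Wagner's theorem. The lower endpoint is the harder one, and it comes from a sharp inequality between the average size of a matching and the Laplacian spectrum.

Here is an outline of what follows.
\begin{itemize}
\item In Section~\ref{sec:far} we state our results and treat large positive gaps.
\begin{itemize}
\item In \S\ref{sub:locate} we locate both peaks, in any tree, up to a bounded error.
\item In \S\ref{sub:rec} we set up two recursions that compute these locations.
\item In \S\ref{sub:largest} we find the largest gap for a given order or maximum degree.
\end{itemize}
\item In Section~\ref{sec:comb} we determine the lower endpoint by a discharging argument, and show that every intermediate value occurs.
\item In Section~\ref{sec:random} we show that the gap of a random tree is bounded away from zero.
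\end{itemize}

\section{How far apart can the two peaks be?}\label{sec:far}

Let $T$ be a tree on $n\geq3$ vertices, with adjacency matrix $A$, Laplacian matrix $L$, distance matrix $D$ and matching number $\nu$. For $0\le k\le n-2$, the \emph{normalized coefficient} $d_k$ is $2^{k-n+2}$ times the absolute value of the coefficient of $x^k$ in $\det(D-xI)$. Let $p_D$ be the index at which $d_k$ is largest.

Write $N_k$ for the number of $k$-edge matchings of $T$. It is classical (see~\cite{God}) that
\begin{equation}\label{eq:charpoly}
\det(xI-A)=\sum_{k=0}^{\nu}(-1)^kN_kx^{n-2k}.
\end{equation}
So there are $m=m(T)=\nu+1$ non-zero coefficients. Starting from the lowest power of $x$, their absolute values are $N_\nu,N_{\nu-1},\ldots,N_0$. Let $p_A\in\{1,\ldots,m\}$ be the position of the largest term in this list. Ties in either definition may be broken arbitrarily. Put
$$g(T)=1-\frac{p_D}{n+1}-\frac{p_A}{m},\qquad f(T)=|g(T)|.$$
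We call $g(T)$ the \emph{gap} of $T$. The function $f$ and the conventions above are those of~\cite{Wag}.

\begin{conjecture}[Collins~\cite{Col}]\label{conj:collins}
In every tree the two peaks have the same relative position, when they are measured from opposite ends of their sequences.
\end{conjecture}

In its asymptotic form the conjecture says that $g(T)\to0$ as $m(T)\to\infty$, and this is true for paths. The assumption $m(T)\to\infty$ removes rounding effects, and it also forces $n\to\infty$.

\begin{theorem}[Wagner~{\cite[Theorem 2.5]{Wag}}]\label{thm:wagner}
There are trees $T_1,T_2,\ldots$ with $m(T_k)\to\infty$ and $f(T_k)\geq0.3$ for every $k$.
\end{theorem}

Wagner's trees are caterpillars, and his proof uses the bound $p_D\le\lceil 2n/3\rceil$ from~\cite{Aal}. He suggested, without proof, that these trees have $p_D=\lfloor n/2\rfloor$ when they have enough leaves, which points to the constant $\frac12$ below. A conjecture attributed to Shor in~\cite{Col} places $p_D$ between $\lfloor n/2\rfloor$ and $\lceil(1-1/\sqrt5)n\rceil$ for every tree; we will not need it.

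Throughout the paper we write
$$\kappa=\frac14-\frac5{4\sqrt{33}}=0.032402\ldots,\qquad \beta=\frac12-\kappa=0.467597\ldots.$$
A real number is a \emph{limiting gap} of a class of trees if it equals $\lim g(T_k)$ for some trees $T_k$ in the class with $m(T_k)\to\infty$.

\begin{theorem}\label{thm:main}
The set of limiting gaps of the class of all trees is $[-\kappa,\frac12]$. For each $\Delta\geq3$, the set of limiting gaps of trees of maximum degree at most $\Delta$ is an interval $[-\kappa,c_\Delta]$, where $c_\Delta=\frac12-\frac1\Delta+O(\Delta^{-2})$.
\end{theorem}

Thus $0.3$ can be replaced in Theorem~\ref{thm:wagner} by every constant below $\frac12$. The next result shows that $\frac12$ itself is not attained by large trees, and gives the rate at which it is approached.

\begin{theorem}\label{thm:order}
The maximum of $f(T)$ over all trees on $n$ vertices is $\displaystyle\frac12-\frac1{\sqrt n}+O\Big(\frac1n\Big)$.
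\end{theorem}

Finally, counterexamples are typical.

\begin{theorem}\label{thm:random}
A uniformly random labelled tree on $n$ vertices has $g(T)>0.003$ with probability tending to $1$ as $n\to\infty$.
\end{theorem}

\subsection{Locating the peaks}\label{sub:locate}

Let $\lambda_1,\ldots,\lambda_\nu$ be the positive eigenvalues of $A$, and let $\ell_1\geq\ldots\geq\ell_{n-1}>\ell_n=0$ be the eigenvalues of $L$. By~\eqref{eq:charpoly}, the polynomial $Z_T(x)=\sum_kN_kx^k$ equals $\prod_i(1+\lambda_i^2x)$. Define
$$\mu=\frac{Z_T'(1)}{Z_T(1)}=\sum_{i=1}^\nu\frac{\lambda_i^2}{1+\lambda_i^2},\qquad
\varphi=\tr\,(I+L)^{-1}=\sum_{i=1}^n\frac1{1+\ell_i},\qquad
\Gamma(T)=\frac\varphi n+\frac\mu\nu-1.$$
The number $\mu$ is the average size of a matching of $T$, a parameter studied in~\cite{ARW}.

We use two facts about a real-rooted polynomial $Q(x)=\sum_{k=0}^tq_kx^k$ with positive coefficients. Put $R_k=q_k/q_{k-1}$. Newton's inequalities, which are also the tool used in~\cite{Aal}, say that
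\begin{equation}\label{eq:newton}
\frac{k}{t-k+1}R_k\ \text{ is non-increasing in $k$; in particular }\ R_k\geq\Big(1+\frac4t\Big)R_{k+1}.
\end{equation}
Darroch's theorem~\cite{Dar} says that every index $K$ maximizing $q_K$ satisfies $|K-Q'(1)/Q(1)|<1$.

\begin{proposition}\label{prop:locate}
For every tree on $n\geq3$ vertices,
$$\nu-\mu\le p_A\le\nu-\mu+2\qquad\text{and}\qquad\varphi\le n+1-p_D\le\varphi+4.$$
Consequently $|g(T)-\Gamma(T)|\le5/m$.
\end{proposition}

\begin{proof}
The first claim is Darroch's theorem for $Z_T$, since $N_k$ is largest at $k=\nu+1-p_A$.

Let $\partial_1\geq\ldots\geq\partial_n$ be the eigenvalues of $D$. Merris~\cite{Mer} proved that
$$\partial_1\geq-\frac2{\ell_1}\geq\partial_2\geq-\frac2{\ell_2}\geq\ldots\geq-\frac2{\ell_{n-1}}\geq\partial_n.$$
Put $t=n-1$ and $b_i=-\partial_{i+1}/2>0$, so that $\ell_{i+1}\le1/b_i\le\ell_i$. Let $Q(x)=\prod_{i=1}^t(x+b_i)=\sum q_kx^k$, and let $K$ maximize $q_K$. As $\sum_i\ell_i/(1+\ell_i)=n-\varphi$, we have
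$$n-\varphi-1\le\frac{Q'(1)}{Q(1)}=\sum_{i=1}^t\frac1{1+b_i}\le n-\varphi.$$
By Darroch's theorem, the second claim will follow once we show that $p_D\in\{K-1,K\}$.

Let $\rho=\partial_1/2$. Then $\rho=\sum b_i$ because $\tr D=0$, and $\rho\geq t/2$ because all row sums of $D$ are at least $t$. Since $\det(2xI-D)=2^n(x-\rho)Q(x)$, we have $d_k=4|c_k|$, where
$$c_k=\rho q_k-q_{k-1}=q_k\Big(\rho-\frac{q_{k-1}}{q_k}\Big),\qquad q_{-1}=0.$$
By~\eqref{eq:newton} the last factor is strictly decreasing in $k$, and it vanishes at $k=t$. Hence all $c_k$ with $k\le t$ are non-negative, and $c_K>c_{K+1}>\ldots>c_t=0$. For $1\le k\le K-1$ we have $R_k\geq(1+4/t)R_K\geq1+4/t$, and therefore
$$c_k-c_{k-1}\geq\rho(q_k-q_{k-1})-q_{k-1}\geq\Big(\frac{4\rho}t-1\Big)q_{k-1}>0.$$
So $p_D\in\{K-1,K\}$.

Finally, $1-\frac{p_D}{n+1}-\frac\varphi n$ lies in $[-\frac1{n+1},\frac4{n+1}]$, and $\frac{p_A}m-(1-\frac\mu\nu)$ lies in $[-\frac1m,\frac2m]$. This gives the last claim.
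\end{proof}

\subsection{Two recursions on trees}\label{sub:rec}

Both $\mu$ and $\varphi$ can be computed by standard recursions along the edges; the one for matchings goes back to Heilmann and Lieb~\cite{HL}. For each ordered pair $(u,v)$ of adjacent vertices define
\begin{equation}\label{eq:rec}
r_{uv}=\frac1{1+\sum_{w\sim u,\,w\neq v}r_{wu}},\qquad
z_{uv}=1-\frac1{2+\sum_{w\sim u,\,w\neq v}z_{wu}}.
\end{equation}
We think of these numbers as messages sent from $u$ to $v$. They lie in $(0,1]$. A leaf sends $r=1$ and $z=\frac12$, and every other vertex sends $z\geq\frac35$.

Let $T_{uv}$ be the component of $T-uv$ containing $u$. By induction, $r_{uv}$ is the proportion of matchings of $T_{uv}$ that leave $u$ uncovered. Hence, for a uniformly random matching of $T$,
\begin{equation}\label{eq:prob}
\mathbb P(v\text{ is uncovered})=\frac1{1+\sum_{w\sim v}r_{wv}},\qquad
\mathbb P(uv\text{ is used})=\frac{r_{uv}}{1+\sum_{w\sim v}r_{wv}}.
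\end{equation}
Similarly, by induction and Schur complements, $1-z_{uv}$ is the $(u,u)$ entry of the inverse of the principal submatrix of $I+L$ indexed by $T_{uv}$. So $G=(I+L)^{-1}$ satisfies
\begin{equation}\label{eq:G}
G_{vv}=\frac1{1+\sum_{w\sim v}z_{wv}},\qquad\text{and}\qquad G_{uu}=\frac12+\frac14G_{vv}\ \text{ if $u$ is a leaf adjacent to $v$.}
\end{equation}
The second formula follows from the equations $2G_{uv}=G_{vv}$ and $2G_{uu}-G_{vu}=1$.

Fix a maximum matching $M$, and call an edge \emph{free} if it is not in $M$. Let $a_u$ be the sum of $r_{vu}$ over the free edges $uv$ at $u$, and put
$$H(a,b)=\frac{ab}{2+a+b+ab},\qquad H(a,\infty)=\frac a{1+a}.$$

\begin{proposition}\label{prop:identity}
For every tree,
\begin{equation}\label{eq:identity}
2\mu-\nu=\sum_{uv\in M}H(a_u,a_v)+\sum_{u\notin V(M)}H(a_u,\infty).
\end{equation}
Moreover $\mu\geq\nu/2$ and $n/3\le\varphi\le(n+1)/2$.
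\end{proposition}

\begin{proof}
Let $uv\in M$. A matching may use $uv$, cover neither end, cover only $u$, cover only $v$, or cover both ends by other edges. These five events have probabilities proportional to $1,1,a_u,a_v,a_ua_v$. So the expected number of covered vertices in $\{u,v\}$ is $1+H(a_u,a_v)$. A vertex $u\notin V(M)$ is covered with probability $H(a_u,\infty)$. Summing gives~\eqref{eq:identity}, and hence $\mu\geq\nu/2$.

Let $T^*$ be obtained from $T$ by subdividing every edge once. If $B$ is the vertex-edge incidence matrix of $T$, then $BB^{\mathsf T}$ is similar to $L$, as $T$ is bipartite. This gives the well-known fact that the positive eigenvalues of $T^*$ are $\sqrt{\ell_1},\ldots,\sqrt{\ell_{n-1}}$. Thus
\begin{equation}\label{eq:subdiv}
\nu(T^*)=n-1,\qquad\mu(T^*)=n-\varphi,
\end{equation}
and $\mu(T^*)\geq\nu(T^*)/2$ is the upper bound on $\varphi$. The lower bound follows by convexity, since the mean of the $\ell_i$ is less than $2$.
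\end{proof}

\subsection{The largest gap}\label{sub:largest}

We first show that the adjacency peak cannot be too close to either end of its sequence.

\begin{proposition}\label{prop:ends}
Every tree on $n\geq3$ vertices satisfies $\displaystyle\frac1{1+\sqrt{n-1}}\le\frac{p_A}m\le\frac34$.
\end{proposition}

\begin{proof}
The index $K=m-p_A$ maximizes $N_K$, and $K\geq1$ because $N_1=n-1>N_0$. By~\eqref{eq:newton},
$$\frac K{p_A}\le\frac K{\nu-K+1}\cdot\frac{N_K}{N_{K-1}}\le\frac{n-1}\nu.$$
Also $K/p_A\le\nu$. Multiplying these two bounds gives $m/p_A=1+K/p_A\le1+\sqrt{n-1}$. In the other direction, $K>\mu-1\geq\nu/2-1$. So $2K\geq\nu-1$, and $4K\geq2K+2\geq m$.
\end{proof}

For the constructions we use Wagner's caterpillars, allowing unequal numbers of leaves. A \emph{$(d,s)$-caterpillar} consists of a path on $d\geq2$ vertices, called the spine, with at least $s\geq1$ leaves attached to each spine vertex. It has $\nu=d$. If every spine vertex has exactly one leaf, the tree is a \emph{comb}.

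\begin{proposition}\label{prop:cat}
Every $(d,s)$-caterpillar satisfies
$$\varphi\geq\frac n2-\frac d{s+6}\qquad\text{and}\qquad\frac\mu\nu\geq\frac s{s+1+\frac2{s+1}},$$
and if $s\geq d+1$ then $p_A=1$. The comb on $n$ vertices has $\Gamma=-\kappa+O(1/n)$.
\end{proposition}

\begin{proof}
Let the $i$-th spine vertex $v$ carry $s_i$ leaves. By~\eqref{eq:G} we have $G_{vv}\geq1/(3+s_i/2)$. So $v$ and its leaves contribute to $\varphi$ at least
$$\frac{s_i}2+\frac{1+s_i/4}{3+s_i/2}=\frac{s_i+1}2-\frac1{s_i+6}.$$
Every $r$-message between two spine vertices is at most $1/(s+1)$. By~\eqref{eq:prob}, the vertex $v$ is matched to one of its leaves with probability at least $s/(s+1+\frac2{s+1})$. Summing over the spine proves both inequalities.

We have $N_d=\prod s_i$, and a matching of size $d-1$ uses at most one edge of the spine. So for $s\geq d+1$,
$$\frac{N_{d-1}}{N_d}=\sum_{i=1}^d\frac1{s_i}+\sum_{i=1}^{d-1}\frac1{s_is_{i+1}}\le\frac{d(s+1)}{s^2}<1.$$
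By~\eqref{eq:newton} the numbers $N_k$ are then strictly increasing, that is, $p_A=1$.

In a comb, the pendant edges form a perfect matching, so~\eqref{eq:identity} gives $\mu=\nu/2$. Eliminating the leaves shows that the spine block of $G$ is $(\frac32I+L(P_d))^{-1}$. By~\eqref{eq:G}, and by comparing a monotone Riemann sum with its integral,
$$\varphi=\frac d2+\frac54\sum_{i=0}^{d-1}\frac1{\frac72-2\cos(\pi i/d)}=\frac d2+\frac{5d}{2\sqrt{33}}+O(1)=\beta n+O(1).$$
Hence $\Gamma=\beta-\frac12+O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
By Propositions~\ref{prop:locate}, \ref{prop:identity} and~\ref{prop:ends}, every tree satisfies
$$\frac n{3(n+1)}-\frac34\le g(T)\le\frac12+\frac4{n+1}-\frac1{1+\sqrt{n-1}}.$$
The left side tends to $-\frac5{12}$, so this gives the required upper bound on $f$.

For the lower bound let $n\geq9$ and $d=\lfloor\sqrt n\rfloor-1$. As $d(d+2)\le n$, there is a $(d,d+1)$-caterpillar on exactly $n$ vertices. It has $p_A=1$, $m=\lfloor\sqrt n\rfloor$ and $\varphi\geq n/2-1$. By Proposition~\ref{prop:locate} its gap is at least $\frac12-\frac3{2(n+1)}-\frac1{\lfloor\sqrt n\rfloor}$.
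\end{proof}

\section{Combs have the most negative limiting gap}\label{sec:comb}

To make $\Gamma$ small, a tree needs both $\mu/\nu$ and $\varphi/n$ to be small, and these goals conflict. Combs minimize the first ratio. Inserting stretches of bare path into a comb lowers the second ratio but raises the first. The following inequality shows that no such trade pays off.

\begin{theorem}\label{thm:ineq}
Every tree on $n\geq2$ vertices satisfies $(2\mu-\nu)+\varphi\geq\beta n+0.3$.
\end{theorem}

Combs show that $\beta$ is best possible. After a reduction, we will bound $2\mu-\nu$ and $\varphi$ separately, with correction terms that cancel when the two bounds are added. We write $x_+=\max(x,0)$ and $x\wedge y=\min(x,y)$.

\subsection{Removing twin leaves}

\begin{proposition}\label{prop:twin}
Suppose that $v$ is adjacent to a leaf of $T$. Attaching one more leaf to $v$ increases $2\mu-\nu+\varphi-\beta n$.
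\end{proposition}

\begin{proof}
Let $T'$ be the new tree and let $d$ be the degree of $v$ in $T$. Clearly $\nu(T')=\nu(T)$.

We have $Z_{T'}(x)=Z_T(x)(1+xU(x))$, where $U=Z_{T-v}/Z_T$. By~\eqref{eq:charpoly}, Cramer's rule and the absence of odd closed walks, $U(x)=((I+xA^2)^{-1})_{vv}$. The derivative of $xU(x)$ at $1$ is therefore $((I+A^2)^{-2})_{vv}\geq U(1)^2$. Also $U(1)\geq1/(d+1)$ by~\eqref{eq:prob}. Taking logarithmic derivatives at $x=1$ gives
$$\mu(T')-\mu(T)\geq\frac{U(1)^2}{1+U(1)}\geq\frac1{(d+1)(d+2)}\geq\frac1{(d+3)^2}.$$

Eliminating the new leaf gives
$$\det(xI+L(T'))=\det(xI+L)\,\big(1+x+x((xI+L)^{-1})_{vv}\big).$$
We again take logarithmic derivatives at $1$. The eigenvalues of $G$ lie in $(0,1]$, so $(G^2)_{vv}\le G_{vv}$, and $G_{vv}\le2/(d+2)$ by~\eqref{eq:G}. Hence
$$\varphi(T')-\varphi(T)=\frac{1+G_{vv}-(G^2)_{vv}}{2+G_{vv}}\geq\frac12-\frac1{2(d+3)}.$$
With $y=1/(d+3)$, the quantity $2\mu+\varphi$ grows by at least $\frac12-\frac y2+2y^2\geq\frac{15}{32}>\beta$.
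\end{proof}

Theorem~\ref{thm:ineq} holds for a single edge, where the left side is $\frac43$. By Proposition~\ref{prop:twin} it therefore suffices to prove it when $n\geq4$ and no two leaves have a common neighbor. We assume this in \S\ref{sub:match} and \S\ref{sub:trace}.

Call a vertex a \emph{stem} if it is adjacent to a leaf, and \emph{plain} if it is neither a leaf nor a stem. The pendant edges are disjoint, so by exchanging edges we may choose the maximum matching $M$ to contain all of them. The plain vertices are then partitioned into \emph{cells}: a cell is either a pair joined by an edge of $M$, or a single vertex missed by $M$. Let $C$ be the number of cells, and put
$$\gamma=\frac9{185}=0.048648\ldots,\qquad\zeta=\frac{\sqrt{33}-3}4=0.686140\ldots,\qquad X=\sum_{v\text{ plain}}\ \sum_{u\sim v}(z_{uv}-\zeta)_+.$$
The number $\zeta$ is the $z$-message along the spine of an infinite comb. It satisfies $\zeta=1-1/(\frac52+\zeta)$ and $\frac32+2\zeta=\sqrt{33}/2$.

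\subsection{A lower bound for the average matching size}\label{sub:match}

Each cell contributes a term to~\eqref{eq:identity}. This term is small only if the cell receives small $r$-messages, and we will charge such losses to large $z$-messages.

\begin{proposition}\label{prop:match}
We have $2\mu-\nu\geq\gamma C-0.16X$.
\end{proposition}

\begin{proof}
The function $H$ is non-decreasing in each variable, and
\begin{equation}\label{eq:super}
\frac{\partial^2H}{\partial a\,\partial b}=\frac{2(2+a+b)}{(2+a+b+ab)^3}>0.
\end{equation}
Let $h(r)=H(r,\frac38)=3r/(19+11r)$, so that $h(\frac38)=\gamma$. For both orientations of each free edge put
$$\delta_{uv}=(\gamma-h(r_{uv}))_+,\qquad\eps_{uv}=\Big(r_{uv}-\frac35\Big)_+.$$
Let $Y_u=\sum_v\eps_{uv}r_{vu}$, the sum being over the free edges $uv$ at $u$, and let $Y=\sum_uY_u$. Let $\Lambda$ be the sum of $\delta_{vw}$ over all ordered pairs $(v,w)$ such that $vw$ is free and $w$ is plain. The proposition follows from the two inequalities
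\begin{align}
2\mu-\nu&\geq\gamma C-\Lambda+\tfrac{15}{32}Y,\label{eq:step1}\\
\Lambda&\le0.16X+\tfrac5{19}Y.\label{eq:step2}
\end{align}

\emph{Proof of~\eqref{eq:step1}.} Leaves have no free edges, and a stem sends $r\le\frac12$ along each free edge. So $Y_u=0$ unless $u$ is plain. Let $u$ be plain and $a=a_u$. Put $b=a_{u'}$ if $uu'\in M$, and $b=\infty$ if $u\notin V(M)$. Let $y=1/(1+b)\in[0,1]$. For a free edge $uv$ we have $r_{vu}\le a\wedge1$, and so
$$r_{uv}=\frac1{1+y+a-r_{vu}}\le\frac1{y+\max(a,1)}.$$
The function $a/(y+a)-3a/5$ is decreasing for $a\geq1$. It follows that
$$Y_u\le(a\wedge1)\chi(b),\qquad\text{where}\quad\chi(b)=\Big(\frac1{1+y}-\frac35\Big)_+=\frac{(2b-1)_+}{5(2+b)}.$$
For $a'\le1$ and $b\geq\frac12$, including $b=\infty$ as a limit,
$$H(a',b)-H(a',\tfrac12)=\frac{a'(2+a')(2b-1)}{(2+a'+b+a'b)(5+3a')}\geq\frac{5(2+a')}{(1+a')(5+3a')}\,a'\chi(b)\geq\frac{15}{16}a'\chi(b).$$
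Take $a'=a\wedge1$, and note that $\chi(b)=0$ for $b\le\frac12$. By monotonicity we get, in all cases,
\begin{equation}\label{eq:cell}
H(a,b)\geq H(a\wedge\tfrac38,b\wedge\tfrac38)+\tfrac{15}{16}Y_u.
\end{equation}
Integrating~\eqref{eq:super} over $[a\wedge\frac38,\frac38]\times[b\wedge\frac38,\frac38]$ gives
$$H(a\wedge\tfrac38,b\wedge\tfrac38)\geq\gamma-(\gamma-h(a))_+-(\gamma-h(b))_+,$$
where the last term vanishes if $b=\infty$. Every plain vertex $u$ has a free edge, so $(\gamma-h(a_u))_+\le\sum_v\delta_{vu}$. For a two-vertex cell we average~\eqref{eq:cell} over its two vertices. Summing over all cells and using~\eqref{eq:identity} now proves~\eqref{eq:step1}.

\emph{Proof of~\eqref{eq:step2}.} Fix a non-leaf $v$ of degree $j+2$, and let $x=2+3j/5$. For a free edge $vw$ let $E_w$ be the sum of $\eps_{uv}$ over the free edges $uv$ with $u\neq w$. At most one edge at $v$ is in $M$, and at most one neighbor of $v$ is a leaf. So~\eqref{eq:rec} gives
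$$\frac1{r_{vw}}\le x+E_w,\qquad z_{vw}\geq1-\frac1{x+1/2}.$$
Since $h(1/x)=3/(19x+11)$, the first of these implies
\begin{equation}\label{eq:delta}
\delta_{vw}\le\Big(\gamma-\frac3{19x+11}\Big)_++\frac{57E_w}{(19x+11)(19(x+E_w)+11)}.
\end{equation}

The first term is at most $0.16(z_{vw}-\zeta)_+$. Indeed, it vanishes for $j\le1$, because then $x<\frac83$. For $j\geq2$ we have $x\geq3.2$, and
$$\frac{0.16}{x+1/2}-\frac3{19x+11}=\frac{0.04x+0.26}{(x+1/2)(19x+11)}\le\frac{0.388}{3.7\cdot71.8}<0.0015<0.16(1-\zeta)-\gamma,$$
as the second expression is decreasing in $x$. So the first terms contribute at most $0.16X$ to $\Lambda$.

For the second term, let $uv$ and $vw$ be distinct free edges. Then $1/r_{vu}\le x+E_u\le x+E_w+\frac25$. As $\frac25<\frac{11}{19}$, this gives $19(x+E_w)+11\geq19/r_{vu}$. Hence the second term of~\eqref{eq:delta} is at most
$$\frac3{19x+11}\sum_{u\neq w}\eps_{uv}r_{vu}.$$
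When we sum over $w$, each $u$ appears at most $j+1$ times, and $\frac{3(j+1)}{19x+11}=\frac{3(j+1)}{49+11.4j}\le\frac5{19}$. Summing over $v$ proves~\eqref{eq:step2}.
\end{proof}

\subsection{A lower bound for the trace}\label{sub:trace}

\begin{proposition}\label{prop:trace}
We have $\varphi\geq\beta n-\gamma C+0.16X+0.3$.
\end{proposition}

\begin{proof}
Define
$$\theta=\frac{5/33}{1-(1-\zeta)^2}=0.168071\ldots,\qquad\psi(z)=\theta z+0.21(z-\zeta)_+.$$
Let $v$ be a non-leaf, and let $u_1,\ldots,u_k$ be its non-leaf neighbors. Write $z_i=z_{u_iv}\in[\frac35,1]$ for the incoming messages, $\bar z_i=z_{vu_i}$ for the outgoing ones, and $S=\sum z_i$. The \emph{charge} of $v$ is
$$W(v)=W_0(v)+\sum_{i=1}^k\big(\psi(z_i)-\psi(\bar z_i)\big)+0.15(k-2),$$
where
$$W_0(v)=\begin{cases}\dfrac{5/4}{3/2+S}-\dfrac5{2\sqrt{33}}&\text{if $v$ is a stem,}\\[3mm]
\dfrac1{1+S}-\beta-0.16\sum_i(z_i-\zeta)_+&\text{if $v$ is plain.}\end{cases}$$
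By~\eqref{eq:G}, a stem $v$ with leaf $u$ has $W_0(v)=G_{vv}+G_{uu}-2\beta$. The $\psi$-terms cancel when summed over $v$. The non-leaves induce a tree with at least two vertices, so each $k$ is positive and the numbers $k-2$ sum to $-2$. Therefore
$$\sum_vW(v)=\varphi-\beta n-0.16X-0.3.$$
It suffices to show that every stem has non-negative charge, and that every cell has total charge at least $-\gamma$.

\emph{Stems with $k=1$.} Here $\bar z_1=\frac35$, and $W(v)$ is a convex function of $z_1$. The derivative of $\frac{5/4}{3/2+z}$ at $\zeta$ is $-0.2615\ldots$, which lies between $-\theta-0.21$ and $-\theta$. So the minimum is at $z_1=\zeta$, and
$$W(v)\geq\frac{5/4}{3/2+\zeta}-\frac5{2\sqrt{33}}+\theta\Big(\zeta-\frac35\Big)-0.15>0.5717-0.4352+0.0144-0.15>0.$$

\emph{Stems with $k=2$.} This case is tight for combs, and it dictates the choice of $\theta$. The outgoing messages are $t(z_2)$ and $t(z_1)$, where $t(z)=1-1/(\frac52+z)$. The function $t$ is concave and fixes $\zeta$, so $t(z)-\zeta\le(1-\zeta)^2(z-\zeta)$. It follows that $\psi(z)-\psi(t(z))\geq\frac5{33}(z-\zeta)$. By convexity $W_0(v)\geq-\frac5{33}(S-2\zeta)$. Adding these bounds gives $W(v)\geq0$.

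\emph{Vertices with $k\geq3$.} Put $(\sigma,\omega)=(\frac32,\frac54)$ if $v$ is a stem, and $(\sigma,\omega)=(1,1)$ if $v$ is plain. Then
$$\bar z_i=1-\frac1{1+\sigma+S-z_i}\geq\frac{11}{16}>\zeta.$$
As $\psi(1)<0.234$ and $\theta>0.168$, we have $\psi(\bar z_i)\le0.234-0.378(1-\bar z_i)$. Also $\psi(z_i)-0.16(z_i-\zeta)_+\geq0.168z_i$. Let $z=S/k$ and
\begin{equation}\label{eq:J}
J(k,z)=\frac\omega{\sigma+kz}+\frac{0.378k}{1+\sigma+(k-1)z}+0.168k\Big(z-\frac12\Big).
\end{equation}
Jensen's inequality, applied to $\sum(1-\bar z_i)$, gives $W(v)\geq J(k,z)-0.7352$ for a stem and $W(v)\geq J(k,z)-0.7676$ for a plain vertex. In Appendix~\ref{app} we check that $J\geq0.7352$ in the first case and $J\geq0.7476$ in the second. So these stems have $W(v)\geq0$, and these plain vertices have $W(v)\geq-0.02$.

\emph{Plain vertices with $k=2$.} The outgoing messages are $\tau(z_2)$ and $\tau(z_1)$, where $\tau(z)=1-1/(2+z)\le\frac23<\zeta$. Thus $W(v)=P(z_1,z_2)+0.05(z_1-\zeta)_++0.05(z_2-\zeta)_+$, where
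$$P(z_1,z_2)=\frac1{1+z_1+z_2}-\beta+\theta\big(z_1-\tau(z_1)+z_2-\tau(z_2)\big)$$
is convex. Let $\eta=\tau(\zeta)=0.627718\ldots$. At the point $(\zeta,\eta)$ we have $P=-0.024208\ldots$, and the gradient is $(-0.04200\ldots,-0.04304\ldots)$. The tangent plane gives
\begin{equation}\label{eq:deg2}
W(v)\geq-0.02421+0.0079(z_1-\zeta)_+-0.0431(z_2-\eta)_++0.05(z_2-\zeta)_+.
\end{equation}
In particular $W(v)\geq-0.02421-0.0431(\zeta-\eta)>-0.027$.

\emph{Cells.} Every plain vertex has $k\geq2$. By the last two cases a cell has charge at least $-0.047>-\gamma$, unless it consists of two vertices $v,v'$ of degree two. In that case let $z_1$ and $z_1'$ be the messages that $v$ and $v'$ receive from outside the cell. The other message received by $v$ is $z_2=\tau(z_1')$. As $\tau$ is concave and $0<\tau'(\zeta)<0.14$, we have $(z_2-\eta)_+\le0.14(z_1'-\zeta)_+$, and symmetrically for $v'$. Now add the inequalities~\eqref{eq:deg2} for $v$ and $v'$. Since $0.0431\cdot0.14<0.0079$, we get $W(v)+W(v')\geq-0.04842>-\gamma$.
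\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
After the reduction given by Proposition~\ref{prop:twin}, add the inequalities of Propositions~\ref{prop:match} and~\ref{prop:trace}.
\end{proof}

\subsection{Filling in the interval}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:locate} we may work with $\Gamma$ in place of $g$. Since $2\mu-\nu\geq0$ and $2\nu\le n$, Theorem~\ref{thm:ineq} gives
$$\Gamma(T)=\frac\varphi n+\frac{2\mu-\nu}{2\nu}-\frac12\geq\frac{\varphi+2\mu-\nu}n-\frac12>-\kappa$$
for every tree. Also $\Gamma(T)\le\varphi/n\le\frac12+\frac1{2n}$. So all limiting gaps lie in $[-\kappa,\frac12]$. By Proposition~\ref{prop:cat}, the value $-\kappa$ is the limiting gap of combs, which have maximum degree at most three.

The set of limiting gaps of any class is closed. Let $c_\Delta$ be its largest element for trees of maximum degree at most $\Delta$. The edges of such a tree split into $\Delta$ matchings, so $\sum\lambda_i^2=n-1\le\Delta\nu$. By concavity $\mu/\nu\le\Delta/(\Delta+1)$, and hence $c_\Delta\le\frac12-\frac1{\Delta+1}$. Conversely, take long caterpillars with exactly $s=\Delta-2$ leaves at each spine vertex. By Proposition~\ref{prop:cat} they give
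$$c_\Delta\geq\frac s{s+1+\frac2{s+1}}-\frac12-\frac1{(s+1)(s+6)}=\frac12-\frac1\Delta-O(\Delta^{-2}).$$

Now let $-\kappa<y<c_\Delta$. For any $k$ we can choose trees $T$ and $T'$, of maximum degree at most $\Delta$ and matching number at least $k$, with $\Gamma(T)<y<\Gamma(T')$. Join a leaf of $T$ to a leaf of $T'$ by an edge. We pass from $T$ to the joined tree by adding leaves one at a time, and from there to $T'$ by deleting leaves one at a time. All trees along the way have maximum degree at most $\Delta$ and $\nu\geq k$.

Each step changes $n$ and $\nu$ by at most $1$. By Cauchy interlacing it changes $\mu$ by at most $1$, and so by~\eqref{eq:subdiv} it changes $n-\varphi$ by at most $2$. Thus $\Gamma$ moves in steps of size $O(1/k)$, and some tree along the way has $\Gamma=y+O(1/k)$. Hence $y$ is a limiting gap. This proves the statement for bounded degree, and the statement for all trees follows since $c_\Delta\to\frac12$.
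\end{proof}

\section{Almost every tree is a counterexample}\label{sec:random}

Let $T$ be a uniformly random labelled tree on $n$ vertices. We use three known facts, in which all limits are in probability.
\begin{enumerate}
\item We have $\nu/n\to1-\Omega=0.43285\ldots$, where $\Omega e^\Omega=1$. This is the law of large numbers for the independence number $n-\nu$~\cite{MM,Pit}.
\item For a fixed tree $F$ on $k$ vertices, the number $[F]$ of subtrees of $T$ isomorphic to $F$ satisfies $[F]/n\to k/|\mathrm{Aut}(F)|$. This follows by the second moment method, as $T$ contains a given forest with component orders $k_i$ with probability $\prod_ik_in^{1-k_i}$~\cite{Moon}.
\item The empirical distribution of the rooted balls of any fixed radius in $T$ converges to the law of the ball around $v_0$ in the following random tree~\cite{Ald,Gri}. Take an infinite path $v_0v_1v_2\ldots$, and make each $v_i$ the root of an independent Galton--Watson tree with Poisson$(1)$ offspring.
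\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The sum $s_j=\sum_i\lambda_i^{2j}$ is half the number of closed walks of length $2j$. Let $K_{1,3}^+$ be the star $K_{1,3}$ with one edge subdivided. Sorting the walks by the subtree they traverse gives
\begin{gather*}
s_1=[P_2],\qquad s_2=[P_2]+2[P_3],\qquad s_3=[P_2]+6[P_3]+3[P_4]+6[K_{1,3}],\\
s_4=[P_2]+14[P_3]+16[P_4]+36[K_{1,3}]+4[P_5]+8[K_{1,3}^+]+24[K_{1,4}].
\end{gather*}
By the second fact, $(s_1,s_2,s_3,s_4)/n\to(1,4,20,113)$. For $x\geq0$ and any real $p$ we have $\frac x{1+x}\geq2xp-x(1+x)p^2$. Take $p=(37-4x)/89$ and sum over $x=\lambda_i^2$. This gives $\mu/n\geq\frac{21}{89}-o(1)$. By the first fact, $\mu/\nu>0.545$ with probability tending to $1$.

To bound $G_{vv}$ from below, fix a radius $t$. Replace the $z$-messages sent towards $v$ from distance $t$ by $1$, and then apply~\eqref{eq:rec} and~\eqref{eq:G}. This can only increase the messages. So it gives a lower bound for $G_{vv}$ that lies in $[0,1]$ and depends only on the ball of radius $t$.

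We estimate the mean of this bound at $v_0$ in the limit tree, using the concavity of the $z$-recursion. The mean message from a Galton--Watson branch is at most an iterate of the contraction $y\mapsto1-1/(2+y)$, whose fixed point is below $0.62$. So this mean is at most $0.62$ for all branches sufficiently far from the boundary of the ball. In the same way, the mean messages along the infinite path are then bounded by iterates of $y\mapsto1-1/(2.62+y)$, whose fixed point is below $0.7$. Take $t$ large, condition on the number of Galton--Watson children of $v_0$, and apply Jensen's inequality. The mean of our lower bound is at least
$$\sum_{i=0}^4\frac{e^{-1}}{i!}\cdot\frac1{1.7+0.62i}>0.4584.$$
By the third fact, $\varphi/n>0.4584$ with probability tending to $1$. Together our two estimates give $\Gamma(T)>0.0034$. As $m\to\infty$ in probability, Proposition~\ref{prop:locate} completes the proof.
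\end{proof}

\section{Concluding remarks}

Theorem~\ref{thm:main} describes all the ways in which Conjecture~\ref{conj:collins} can fail in the limit, as measured by the difference of the two peak positions. Both extremes occur among caterpillars: one with a single leaf at each spine vertex, and the other with many. We have not tried to optimize the constant in Theorem~\ref{thm:random}, and we do not know the exact value of $c_\Delta$ for any $\Delta\geq3$.

One can also ask for the two positions separately. Theorem~\ref{thm:ineq} gives a supporting line, through the point corresponding to combs, for the region in the following problem.

\begin{problem}
Determine the set of limits of the pair $\big(\frac{p_A}m,\frac{p_D}{n+1}\big)$ over sequences of trees with $m\to\infty$.
\end{problem}

\begin{thebibliography}{99}

\bibitem{Aal} G.~Aalipour, A.~Abiad, Z.~Berikkyzy, L.~Hogben, F.~H.~J. Kenter, J.~C.-H. Lin and M.~Tait. Proof of a conjecture of Graham and Lov\'asz concerning unimodality of coefficients of the distance characteristic polynomial of a tree. \emph{Electron. J. Linear Algebra}, 34:373--380, 2018.

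\bibitem{Ald} D.~Aldous. Asymptotic fringe distributions for general families of random trees. \emph{Ann. Appl. Probab.}, 1:228--266, 1991.

\bibitem{ARW} E.~O.~D. Andriantiana, V.~Razanajatovo Misanantenaina and S.~Wagner. The average size of matchings in graphs. arXiv:1903.09825, 2019.

\bibitem{Col} K.~L. Collins. On a conjecture of Graham and Lov\'asz about distance matrices. \emph{Discrete Appl. Math.}, 25:27--35, 1989.

\bibitem{Dar} J.~N. Darroch. On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.}, 35:1317--1321, 1964.

\bibitem{God} C.~D. Godsil. \emph{Algebraic Combinatorics}. Chapman \& Hall, 1993.

\bibitem{GL} R.~L. Graham and L.~Lov\'asz. Distance matrix polynomials of trees. \emph{Adv. Math.}, 29:60--88, 1978.

\bibitem{Gri} G.~R. Grimmett. Random labelled trees and their branching networks. \emph{J. Austral. Math. Soc. Ser. A}, 30:229--237, 1980.

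\bibitem{HL} O.~J. Heilmann and E.~H. Lieb. Theory of monomer-dimer systems. \emph{Comm. Math. Phys.}, 25:190--232, 1972.

\bibitem{MM} A.~Meir and J.~W. Moon. The expected node-independence number of random trees. \emph{Indag. Math.}, 35:335--341, 1973.

\bibitem{Mer} R.~Merris. The distance spectrum of a tree. \emph{J. Graph Theory}, 14:365--369, 1990.

\bibitem{Moon} J.~W. Moon. \emph{Counting Labelled Trees}. Canadian Mathematical Congress, 1970.

\bibitem{Pit} B.~Pittel. Normal convergence problem? Two moments and a recurrence may be the clues. \emph{Ann. Appl. Probab.}, 9:1260--1302, 1999.

\bibitem{RC} M.~Roucairol and T.~Cazenave. Refutation of spectral graph theory conjectures with Monte Carlo search. arXiv:2207.03343, 2022.

\bibitem{Wag} A.~Z. Wagner. Constructions in combinatorics via neural networks. arXiv:2104.14516, 2021.

\end{thebibliography}

\appendix
\section{The estimate for vertices with $k\geq3$}\label{app}

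We bound the function $J(k,z)$ from~\eqref{eq:J} for integers $k\geq3$ and $0.6\le z\le1$. We need $J\geq0.7352$ for stems, where $(\sigma,\omega)=(\frac32,\frac54)$, and $J\geq0.7476$ for plain vertices, where $(\sigma,\omega)=(1,1)$.

For $k=3$ we use convexity in $z$. For stems, the tangent at $z=0.61$ has value $0.73565\ldots$ and slope $0.0019\ldots$, so $J>0.7356$. For plain vertices, the tangent at $z=0.7$ has value $0.7569\ldots$ and slope $-0.0043\ldots$, so $J>0.755$.

For $k\geq4$ we have $\omega/(\sigma+kz)^2<0.087$ in both cases. Also $(1+\sigma+(k-1)z)^2\geq4(1+\sigma)(k-1)z\geq4.8(k-1)$. Therefore
$$\frac1k\frac{\partial J}{\partial z}\geq0.168-0.087-\frac{0.378}{4.8}>0,$$
and it is enough to consider $z=0.6$. Since $\omega>0.63(\sigma+0.4)$,
$$J(k,0.6)=0.63+0.0168k+\frac\omega{\sigma+0.6k}-\frac{0.63(\sigma+0.4)}{\sigma+0.4+0.6k}>0.63+0.0168k.$$
This is at least $0.7476$ for $k\geq7$. The remaining values of $J(k,0.6)$, rounded down, are as follows.
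\begin{center}
\begin{tabular}{l|ccc}
&$k=4$&$k=5$&$k=6$\\\hline
stem&$0.739$&$0.747$&$0.758$\\
plain&$0.759$&$0.763$&$0.771$
\end{tabular}
\end{center}

\end{document}
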